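# Particles versus Sampled Actions: The Exact Trade-off in Monte Carlo Grid Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo grid Dynamic Programming (DP) samples $N$ states and $N_q$ actions, and evaluates each action with self-normalized importance weights. We ask how large $N$ must be for a given $N_q$. We answer this exactly, on the exponential scale, for Gaussian noise in dimension $d$ and actions that place the mean of the next state in a ball. With $N_q=e^{Qd}$, the threshold is $N=e^{R^\star(Q)d}$ for an explicit, strictly increasing function $R^\star$. A single sampling density attains the threshold for every $Q$, for every fixed horizon and for discounted costs. No other grid does better, random or deterministic, whatever its weights. Below the threshold, a probabilistic constraint can be estimated correctly for each fixed action and yet be violated, with probability tending to one, by the action selected. Clipping the weights removes the dependence on $Q$.

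## I. Introduction

A numerical solution of a stochastic control problem with continuous states and inputs must discretize both. The two discretizations are usually refined separately, and a finer action set is expected only to help. Each added action, however, gives the minimization another chance to find an error in the computed expectations.

Ramadan, Al-Tawaha, Shouman, Atallah and Jin [1] randomize both discretizations. They extend Rust's random grid [2] to general sampling densities, sample the actions as well, and reuse the interpolation weights to enforce probabilistic constraints. Their convergence argument sends $N$ to infinity before $N_q$. Bray [3] shows that, whatever the sampling density, Rust's guarantee is polynomial in the dimension only for nearly memoryless systems. Belomestny, Schoenmakers and Zorina [4] give upper error bounds for a related mesh with continuous actions. For one target distribution, Chatterjee and Diaconis [5] show that the sample size of importance sampling is governed by relative entropy. Optimizing over targets is known to overfit the sample [6]. None of these results determines how many particles a given number of actions requires.

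This paper determines that number when the noise is standard Gaussian and the mean of the next state lies in a ball of radius $\sqrt{Pd}$. Put

$$C=\tfrac12\log(1+P),\qquad \beta=\sqrt{P(1+P)}.$$

For one action, relative entropy suggests $e^{Cd}$ particles. We show that $e^{Rd}$ particles, with $C<R<C-P+\beta$, can support $e^{Qd}$ sampled actions when

$$Q<-R-\tfrac12\log\Big(1-\frac{(R-C+P)^2}{\beta^2}\Big),\tag{1}$$

and cannot when the inequality is reversed. The impossibility holds for all node positions and all positive node weights chosen independently of the action sample. It therefore also covers quasi-Monte Carlo grids, normalized quadrature [7], and the weights of [4].

The mechanism is that one particle can outweigh all the others. For independent random points, Lucibello and Mézard [8] compute this balance in their study of associative memories. A similar effect raises Rényi resolvability above mutual information [9], and our largest excess $\beta-P$ also appears in Yu and Tan's upper bound on Gaussian exact common information [10]. Our upper bound combines a moment estimate with truncated importance sampling [11]. The main new step is the lower bound, Lemma 3. It must allow clustered points, unequal weights and an unknown normalizing factor, and it must show that the bad actions are numerous enough to be sampled.

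## II. Finite-Horizon

Consider the system

$$x_{k+1}=u_k+w_k,\qquad u_k\in\mathbb U=\{u\in\mathbb R^d:|u|^2\le Pd\},\tag{2}$$

where the $w_k$ are independent with standard Gaussian density $\mathcal W$. Write $\mathcal Kh(u)=\mathbf E\,h(u+w_0)$. For an action set $\mathbb A\subseteq\mathbb U$ and a fixed horizon $T\ge1$, the exact recursion is

$$V_T=\ell_T,\qquad V_k(x)=\min_{u\in\mathbb A}\{\ell_k(x,u)+\mathcal KV_{k+1}(u)\}.$$

A *grid* consists of particles $\xi^1,\dots,\xi^N\in\mathbb R^d$ and weights $a_1,\dots,a_N>0$, with an arbitrary joint law.

**Assumption 1.** The number $P>0$ is fixed and $d\to\infty$.

1. The costs take values in $[0,1]$, and are Borel in $x$ and continuous in $u$.
2. Either $\mathbb A=\{\nu^1,\dots,\nu^{N_q}\}$ is an i.i.d. uniform sample from $\mathbb U$ with $d^{-1}\log N_q\to Q\in[0,\infty)$, or $\mathbb A=\mathbb U$ and we set $Q=\infty$.
3. The grid is independent of $\mathbb A$, and $d^{-1}\log N\to R\in[0,\infty)$.

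**Remark 1.** A fully actuated system $x_{k+1}=f(x_k)+v_k+w_k$, like the first example of [1], takes the form (2) when the mean $u=f(x)+v$ is the quantity that is constrained and sampled. More general dynamics are treated in Remark 2 and Example 2.

> **Algorithm 1** (Particle DP of [1], on a general grid). Set
> $$c^j(u)=\frac{a_j\mathcal W(\xi^j-u)}{\sum_ia_i\mathcal W(\xi^i-u)},\qquad \tilde{\mathcal K}h(u)=\sum_jc^j(u)h(\xi^j).$$
> Start from $\tilde V_T=\ell_T$. For $k=T-1,\dots,0$, let
> $$\tilde V_k(x)=\min_{u\in\mathbb A}\{\ell_k(x,u)+\tilde{\mathcal K}\tilde V_{k+1}(u)\}.$$

In [1], the particles are i.i.d. with a density $\mathcal X$, and $a_j=1/\mathcal X(\xi^j)$. We measure accuracy by

$$\mathcal E_d=\sup_{\text{costs},\ x}\mathbf E\,|\tilde V_0(x)-V_0(x)|.$$

The costs are fixed before anything is sampled. Both recursions use the same actions, so $\mathcal E_d$ counts only the error due to the particles.

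Let $t_0=\sqrt{P/(1+P)}$, and define

$$I(t)=C-P+\beta t,\qquad J(t)=-I(t)-\tfrac12\log(1-t^2).$$

Then $I(t_0)=C$. The function $J$ is strictly convex on $(-1,1)$, has minimum $J(t_0)=0$, and diverges at $1$. Define

$$R^\star(J(t))=I(t)\quad(t_0\le t<1),\qquad R^\star(\infty)=I(1).\tag{3}$$

Eliminating $t$ gives the boundary in (1). We shall show that $R^\star(Q)$ is the threshold for $\mathcal E_d\to0$. We first reduce the question to the one-step error

$$\Delta(h)=\max_{u\in\mathbb A}|\tilde{\mathcal K}h(u)-\mathcal Kh(u)|.$$

**Lemma 1.** *We have $\|\tilde V_0-V_0\|_\infty\le\sum_{k=1}^T\Delta(V_k)$. Conversely, $\mathbf E\Delta(h)\le2\mathcal E_d$ for every Borel $h:\mathbb R^d\to[0,1]$.*

*Proof.* Since $\tilde{\mathcal K}$ is an average,

$$\|\tilde V_k-V_k\|_\infty\le\|\tilde V_{k+1}-V_{k+1}\|_\infty+\Delta(V_{k+1}).$$

For the converse, take $\ell_T=h$, $\ell_{T-1}(x,u)=1-\mathcal Kh(u)$, and all other costs zero. Then $\tilde V_0-V_0=\min_{\mathbb A}(\tilde{\mathcal K}h-\mathcal Kh)$. Replacing $h$ by $1-h$ gives minus the corresponding maximum. ∎

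We use some standard facts about the sphere. One coordinate of a uniform unit vector has density $\varphi_d(t)=e^{o(d)}(1-t^2)^{(d-3)/2}$. Let $\Phi(\kappa)=\int e^{\kappa t}\varphi_d(t)\,dt$. The function $\log\Phi$ is convex and 1-Lipschitz, and Laplace's method gives

$$d^{-1}\log\Phi(kd)\to\Lambda(k)=\max_{|t|<1}\{kt+\tfrac12\log(1-t^2)\}.\tag{4}$$

The maximizer solves $k=t/(1-t^2)$. In particular, $\Lambda(\beta)=P-C$.

Let $r_0=\sqrt{(1+P)d}$ and $L=r_0+d^{1/4}$. Our sampling density $\mathcal X^\star$ draws a uniform direction and an independent radius uniform on $[0,L]$. For $0<|y|\le L$, write $m_u(y)=\mathcal W(y-u)/\mathcal X^\star(y)$.

Suppose that $|y|=r_0+o(\sqrt d)$, that $|u|=\sqrt{Pd}+o(\sqrt d)$, and that the angle between $y$ and $u$ has cosine $t$. Then $|y-u|^2=d(1+2P-2\beta t)+o(d)$, and Stirling's formula gives $1/\mathcal X^\star(y)=(2\pi e(1+P))^{d/2}e^{o(d)}$. Hence

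$$m_u(y)=e^{dI(t)+o(d)}.\tag{5}$$

The next lemma controls all other radii.

**Lemma 2.** *Fix $t\in(t_0,1)$, and put $s=t/(\beta(1-t^2))>1$. For $\xi\sim\mathcal X^\star$, uniformly in $u\in\mathbb U$,*

$$\mathbf E\,m_u(\xi)^s\le e^{d[(s-1)I(t)-J(t)]+o(d)},\qquad \sup_ym_u(y)\le e^{dI(1)+o(d)}.$$

*Proof.* Let $\psi_u$ be the density of $|u+w_0|$. The divergence theorem, applied to $\mathcal W(y-u)\,y/|y|$, gives

$$\psi_u(r)=\int_{|y|>r}\mathcal W(y-u)\Big(\Big\langle y-u,\frac y{|y|}\Big\rangle-\frac{d-1}{|y|}\Big)dy\le\sqrt d .$$

With $r=|y|$ and $\kappa=r|u|$, polar coordinates give

$$m_u(y)=L\,\psi_u(r)\,e^{\langle y,u\rangle}/\Phi(\kappa).$$

Both $\Phi(s\kappa)/\Phi(\kappa)^s$ and $e^\kappa/\Phi(\kappa)$ are nondecreasing in $\kappa\ge0$, because $\log\Phi$ is convex and 1-Lipschitz. Also $\kappa\le L\sqrt{Pd}=(\beta+o(1))d$. By (4), the two exponents are therefore at most

$$\Lambda(s\beta)-s\Lambda(\beta)=(s-1)I(t)-J(t)\qquad\text{and}\qquad\beta-\Lambda(\beta)=I(1).\qquad∎$$

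The *clipped* algorithm takes $c^j(u)$ proportional to $\min\{m_u(\xi^j),\tau\}$, where $\tau=N/d^4$. These weights are not of the form in Algorithm 1, but Lemma 1 still applies to them.

**Proposition 1.** *Let the particles be i.i.d. from $\mathcal X^\star$, with $a_j=1/\mathcal X^\star(\xi^j)$.*

*(a) If $R>C$, the clipped algorithm has $\mathcal E_d\to0$ for every $Q\in[0,\infty]$.*

*(b) If $R>R^\star(Q)$, Algorithm 1 has $\mathcal E_d\to0$.*

*Proof.* (a) Choose $t\in(t_0,1)$ with $I(t)<R$, and let $s$ be as in Lemma 2. For Borel $h$ with values in $[0,1]$, set

$$A_h(u)=\frac1N\sum_jh(\xi^j)\min\{m_u(\xi^j),\tau\}.$$

Gaussian concentration and Lemma 2 give

$$|\mathbf EA_h(u)-\mathcal Kh(u)|\le e^{-\sqrt d/2}+\tau^{1-s}\,\mathbf E\,m_u(\xi)^s=o(1/d).$$

Each summand lies in $[0,\tau]$ and has variance at most $\tau$. By Bernstein's inequality,

$$\Pr\{|A_h(u)-\mathbf EA_h(u)|>1/d\}\le2e^{-d^2/3}.$$

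Take a union bound over a $d^{-2}$-net of $\mathbb U$ with $e^{O(d\log d)}$ points. Moving $u$ by at most $d^{-2}$ changes the logarithm of each clipped weight by at most $2Ld^{-2}=o(1/d)$. It changes $\mathcal Kh(u)$ by at most $d^{-2}$. Thus, for large $d$ and uniformly in $h$,

$$\Pr\Big\{\sup_{u\in\mathbb U}|A_h(u)-\mathcal Kh(u)|>2/d\Big\}\le e^{-d}.\tag{6}$$

Apply (6) to $h$ and to the constant $1$. Since $0\le A_h/A_1\le1$, we obtain $\sup_{\mathbb U}|A_h/A_1-\mathcal Kh|\le4/d$ with probability at least $1-2e^{-d}$. Now condition on $\mathbb A$, take $h=V_k/T$ for $1\le k\le T$, and use Lemma 1.

(b) It suffices to show that, with probability tending to one, no weight is clipped at any $u\in\mathbb A$. For $Q=\infty$, this follows from the second bound of Lemma 2. For $Q<\infty$, choose $t\in(t_0,1)$ with $I(t)<R$ and $J(t)>Q$. The probability of any clipping is at most

$$N_qN\tau^{-s}\sup_u\mathbf E\,m_u(\xi)^s\le e^{d[Q-J(t)-(s-1)(R-I(t))]+o(d)}\to0.\qquad∎$$

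We turn to arbitrary grids. For $\delta\in(0,1)$, define

$$\mathcal S=\{j:\big||\xi^j|-r_0\big|\le\delta\sqrt d\},\qquad \mu(u)=\frac{\sum_{j\in\mathcal S}c^j(u)\xi^j}{\sum_{j\in\mathcal S}c^j(u)}.$$

Call $u$ *faithful* if $\mathcal S\ne\emptyset$ and $|\mu(u)-u|\le\delta\sqrt d$. Call a radius $\rho$, or an action of norm $\rho$, *outer* if $(1-1/d)\sqrt{Pd}\le\rho\le\sqrt{Pd}$.

The next lemma is deterministic. Its proof uses the fact that $\mu$ is the logarithmic gradient of a normalizing sum. As an action rotates toward a heavy particle, that sum must rise steeply, and it can do so only at unfaithful actions. Stopping each rotation at a fixed level of the sum limits the overlap between different particles.

**Lemma 3.** *Let $t_1\in(t_0,1)$, $R<I(t_1)$ and $Q'>J(t_1)$. There is $\delta>0$ such that, for all large $d$, every realization of the grid and every outer $\rho$, the unfaithful actions occupy at least a fraction $e^{-Q'd}$ of the sphere $|u|=\rho$. If $R<C$, then $\delta$ can be chosen so that the fraction is at least $1/2$.*

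*Proof.* Fix $t_-\in(0,t_0)$ with $J(t_-)\le J(t_1)$, and fix $\gamma>0$ with

$$2\gamma<\min\{I(t_1)-R,\;Q'-J(t_1)\}.$$

If $R<C$, choose them so that also $I(t_-)>R+2\gamma$. We take $\delta$ small in terms of these constants, and then $d$ large. Let $\sigma$ be the uniform probability on the sphere. We may assume that the faithful set has measure at least $1/2$, since otherwise both claims hold.

*Step 1: coordinates.* For $j\in\mathcal S$, put

$$g_j(u)=a_je^{\langle u,\xi^j\rangle-|\xi^j|^2/2},\qquad G=\sum_{j\in\mathcal S}g_j,\qquad\bar g_j=\int g_j\,d\sigma .$$

Then $\nabla\log G=\mu$. Let $t_j(u)$ be the cosine of the angle between $u$ and $\xi^j$. Parametrize the sphere by the meridians

$$u_j(t,z)=\rho\Big(t\,\frac{\xi^j}{|\xi^j|}+\sqrt{1-t^2}\,z\Big),$$

where $z$ is a unit vector orthogonal to $\xi^j$. Write $dz$ for the uniform probability on such vectors. With $\kappa_j=\rho|\xi^j|$, the function $p_j(t)=\varphi_d(t)e^{\kappa_jt}/\Phi(\kappa_j)$ is a probability density, and for every Borel set $B$,

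$$\int_Bg_j\,d\sigma=\bar g_j\iint\mathbf 1_B(u_j(t,z))\,p_j(t)\,dt\,dz.\tag{7}$$

We have $|\kappa_j/d-\beta|\le\delta\sqrt P+O(1/d)$. By (4) and the convexity of $J$, it follows that

$$g_j(u)\ge\bar g_j\,e^{d[I(t_j(u))-\gamma/2]},\qquad \min_{[t_-,t_1]}p_j\ge e^{-d[J(t_1)+\gamma/2]}.\tag{8}$$

*Step 2: a level of $G$.* Since $|\mu|=O(\sqrt d)$, the oscillation of $\log G$ on the sphere is $O(d)$. Hence there are $\lambda>0$ and a set $H$ of faithful actions such that $\sigma(H)\ge c_0/d$ and $\lambda\le G\le e\lambda$ on $H$. Here $c_0>0$ depends only on $P$. For $u\in H$,

$$\sum_{j\in\mathcal S}\frac{g_j(u)}{G(u)}\,\kappa_jt_j(u)=\langle\mu(u),u\rangle\ge\rho^2-\delta\rho\sqrt d .$$

Since $P/\beta=t_0$, the mean of $t_j(u)$ under the weights $g_j/G$ is at least $t_0-2\delta-o(1)\ge(t_0+t_-)/2$. As $t_j\le1$, the indices with $t_j(u)\ge t_-$ carry weight at least $(t_0-t_-)/2$. Put $E_j=\{u\in H:t_j(u)\ge t_-\}$. Integrating over $H$ gives, for a constant $c_1>0$,

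$$\sum_{j\in\mathcal S}\int_{E_j}g_j\,d\sigma\ge2c_1\lambda/d.$$

*Step 3: heavy particles.* Let $\mathcal S'=\{j\in\mathcal S:\bar g_j\ge c_1\lambda/(dN)\}$. The other indices contribute at most $c_1\lambda/d$, so

$$\sum_{j\in\mathcal S'}\int_{E_j}g_j\,d\sigma\ge c_1\lambda/d.\tag{9}$$

For $j\in\mathcal S'$ and every $u$ on the sphere, (8) yields

$$G(u)\ge g_j(u)\ge\lambda\,e^{d[I(t_j(u))-R-\gamma]}.\tag{10}$$

Suppose $R<C$. By (9), there are $j\in\mathcal S'$ and $u\in E_j$. Then (10) gives $G(u)\ge\lambda e^{\gamma d}$, contradicting $u\in H$. This proves the last claim of the lemma. In general, (10) shows that $G(u)>\lambda e^{\gamma d}$ whenever $t_j(u)\ge t_1$ for some $j\in\mathcal S'$.

*Step 4: crossing the levels.* Let

$$B=\{u:|u|=\rho,\ u\text{ is unfaithful},\ G(u)\le\lambda e^{\gamma d}\}.$$

For $j\in\mathcal S'$, let $Z_j$ be the set of $z$ whose meridian meets $E_j$ in positive length, and let $|Z_j|$ be its probability. By (7),

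$$\int_{E_j}g_j\,d\sigma\le\bar g_j|Z_j|.\tag{11}$$

Fix $z\in Z_j$. Start at a point of $E_j$ on this meridian, and increase $t$ until $G$ first equals $\lambda e^{\gamma d}$. By Step 3, this arc has $t\in[t_-,t_1]$. Along it, $\log G$ increases by at least $\gamma d-1$.

The velocity $\partial_tu_j$ is orthogonal to $u_j$ and has norm $\rho/\sqrt{1-t^2}$. Therefore

$$\partial_t\log G(u_j)=\langle\mu(u_j)-u_j,\ \partial_tu_j\rangle .$$

For a constant $M=M(P,t_1)$, this is at most $M\delta d$ at faithful points of the arc and at most $Md$ at all its points. Taking $\delta\le\gamma/(4M)$, we conclude that

$$\int_{t_-}^{t_1}\mathbf 1_B(u_j(t,z))\,dt\ge\frac\gamma{2M}.\tag{12}$$

*Step 5: summation.* Using (7), (8) and (12), and then (11) and (9),

$$\lambda e^{\gamma d}\sigma(B)\ge\int_BG\,d\sigma\ge\frac{\gamma}{2M}\,e^{-d[J(t_1)+\gamma/2]}\sum_{j\in\mathcal S'}\bar g_j|Z_j|\ge\frac{\gamma c_1\lambda}{2Md}\,e^{-d[J(t_1)+\gamma/2]}.$$

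The unknown level $\lambda$ cancels, and $\sigma(B)\ge e^{-d[J(t_1)+2\gamma]}\ge e^{-Q'd}$ for large $d$. ∎

It remains to detect an unfaithful action with costs that are fixed in advance.

**Proposition 2.** *If $R<R^\star(Q)$, then Algorithm 1 has $\liminf_d\mathcal E_d>0$ for every sequence of grids. This remains true if only 1-Lipschitz costs are allowed.*

*Proof.* Suppose otherwise, and pass to a subsequence on which the error for 1-Lipschitz costs tends to zero. The costs in Lemma 1 are 1-Lipschitz when $h$ is. Thus

$$\sup\{\mathbf E\Delta(h):h\text{ is 1-Lipschitz},\ 0\le h\le1\}\to0.\tag{13}$$

If $Q=\infty$, replace $\mathbb A$ by an independent sample with a finite exponent $Q$ for which $R<R^\star(Q)$. This preserves (13), so we may assume $Q<\infty$.

If $Q>0$, apply Lemma 3 with $I(t_1)>R$ and $J(t_1)<Q'<Q$. If $Q=0$, apply its last claim. A sampled action is outer with probability $1-(1-1/d)^d\ge1/2$. Conditioning on the grid shows that, for large $d$,

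$$\Pr\{\text{some outer action in }\mathbb A\text{ is unfaithful}\}\ge1/4.\tag{14}$$

We now contradict (14). Let $\zeta$ be the maximum of $\sum_{j\notin\mathcal S}c^j(u)$ over outer $u\in\mathbb A$, and zero if there is no such action. The function

$$h_0(y)=\min\Big\{1,\ \big(\big||y|-r_0\big|-\delta\sqrt d/2\big)_+\Big\}$$

equals one at every particle outside $\mathcal S$ when $d$ is large. Also $\mathcal Kh_0\to0$ uniformly over outer actions. Hence $\zeta\le\Delta(h_0)+o(1)$, which tends to zero in probability.

Let $b=2\sqrt{1+P}+1$, so that $|\xi^j-u|\le b\sqrt d$ for $j\in\mathcal S$. Let $\theta$ be independent of everything else and uniform on the sphere of radius $\eta=\delta/(4b^2)$. Define

$$D(\theta)=\min\{1,\ \Delta(\cos\langle\theta,\cdot\rangle)+\Delta(\sin\langle\theta,\cdot\rangle)\}.$$

Write $\|\cdot\|_2$ for the $L^2$ norm in $\theta$ alone. Applying (13) to $(1+\cos\langle\theta,\cdot\rangle)/2$ and $(1+\sin\langle\theta,\cdot\rangle)/2$ shows that $\|D\|_2\to0$ in probability. Since $\mathbf E\sin\langle\theta,w_0\rangle=0$ for each $\theta$, the angle-difference formula gives

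$$\Big|\sum_jc^j(u)\sin\langle\theta,\xi^j-u\rangle\Big|\le D(\theta)\qquad(u\in\mathbb A).$$

Put $v(u)=\sum_{j\in\mathcal S}c^j(u)(\xi^j-u)$. For outer $u\in\mathbb A$, the inequality $|\sin x-x|\le x^2/2$ yields

$$|\langle\theta,v(u)\rangle|\le D(\theta)+\zeta+\tfrac12\sum_{j\in\mathcal S}c^j(u)\langle\theta,\xi^j-u\rangle^2.$$

For every vector $y$, we have $\|\langle\theta,y\rangle\|_2=\eta|y|/\sqrt d$ and $\|\langle\theta,y\rangle^2\|_2\le\sqrt3\,\eta^2|y|^2/d$. Taking norms gives

$$\frac{|v(u)|}{\sqrt d}\le\frac{\|D\|_2+\zeta}{\eta}+\frac\delta4 .$$

With probability tending to one, the right side is at most $\delta/2$ and $\zeta\le1/2$. On that event every outer $u\in\mathbb A$ has $|\mu(u)-u|\le2|v(u)|\le\delta\sqrt d$ and is faithful. This contradicts (14). ∎

Propositions 1 and 2 together give the main result.

**Corollary 1.** *For every $T\ge1$ and $Q\in[0,\infty]$, the infimum of the exponents $R$ at which some grid makes Algorithm 1 satisfy $\mathcal E_d\to0$ is $R^\star(Q)$. Sampling from $\mathcal X^\star$ succeeds at every larger exponent. In particular,*

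$$R^\star(Q)=C+\sqrt{\frac{2PQ}{1+2P}}+O(Q)\quad(Q\to0),\qquad R^\star(\infty)=C+\sqrt{P(1+P)}-P.$$

*Proof.* Only the expansion remains. It follows from (3) and $J''(t_0)=(1+P)(1+2P)$. ∎

**Remark 2.** The estimate (6) is uniform over $\mathbb U$. Consider any system $x_{k+1}=f(x_k,u_k)+w_k$ with a compact action set and a continuous $f$ taking values in $\mathbb U$. The proof of Proposition 1 shows that $R>R^\star(\infty)$ suffices for it, and that $R>C$ suffices after clipping.

## III. Infinite-Horizon Discounted Cost

Fix $\alpha\in(0,1)$ and a stationary cost $\ell$. Let $V$ and $\tilde V$ be the unique bounded Borel solutions of

$$V(x)=\min_{u\in\mathbb A}\{\ell(x,u)+\alpha\mathcal KV(u)\},\qquad \tilde V(x)=\min_{u\in\mathbb A}\{\ell(x,u)+\alpha\tilde{\mathcal K}\tilde V(u)\}.$$

Define $\mathcal E_d$ as before, using these two functions.

**Corollary 2.** *Propositions 1 and 2 hold for the discounted problem, with the same threshold $R^\star(Q)$.*

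*Proof.* We need only replace Lemma 1. The contraction property gives $\|\tilde V-V\|_\infty\le\alpha\Delta(V)/(1-\alpha)$, and $0\le V\le1/(1-\alpha)$.

For the converse, take $\ell(x,u)=\frac12[h(x)+\alpha(1-\mathcal Kh(u))]$. Substitution shows that

$$V=\frac h2+\frac\alpha{2(1-\alpha)},\qquad \tilde V-V=\frac{\alpha}{2(1-\alpha)}\min_{\mathbb A}(\tilde{\mathcal K}h-\mathcal Kh).$$

Using $1-h$ as well gives $\mathbf E\Delta(h)\le4(1-\alpha)\mathcal E_d/\alpha$. ∎

## IV. Probabilistic Constraints

Given a safe set $\mathbb S$ and a risk level $\epsilon\in(0,1)$, the method of [1] *admits* an action $u$ when $\sum_{j:\xi^j\notin\mathbb S}c^j(u)\le\epsilon$. For the optimal density $\mathcal X^\star$, the same threshold decides whether this test can be trusted.

**Proposition 3.** *Use the grid of Proposition 1, without clipping.*

*(a) Let $R>R^\star(Q)$, and let $\mathbb S$ be any Borel set fixed before sampling. With probability tending to one, every admitted action has true violation probability at most $\epsilon+4/d$.*

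*(b) Let $C<R<R^\star(Q)$ and $\mathbb S=\{y:y_1\le0\}$. There is $\eta>0$ such that, with probability tending to one, some admitted action has $u_1\ge\eta\sqrt d$. A one-stage controller that maximizes $u_1$ then selects an action with true violation probability at least $1-e^{-\eta^2d/2}$.*

In case (b), the violation probability of each fixed action is still estimated consistently, by the proof of Proposition 1 with a single action.

*Proof.* Part (a) follows from the proof of Proposition 1 with $h=\mathbf 1_{\mathbb S^c}$.

For (b), passing to a large finite sample lets us assume $0<Q<\infty$. The solution of $I(t)=R$ has $J(t)<Q$. Increasing it slightly gives $t\in(t_0,1)$ with

$$I(t)>R,\qquad -\tfrac12\log(1-t^2)=I(t)+J(t)<R+Q.$$

Call a pair $(j,q)$ *deceptive* if the following hold:

- $r_0-1\le|\xi^j|\le r_0$, and $\nu^q$ is outer;
- the angle between $\xi^j$ and $\nu^q$ has cosine at least $t$;
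- $\xi^j_1\le0$ and $\nu^q_1\ge\eta\sqrt d$.

Let $p$ be the probability that a given pair is deceptive. Conditionally on either member, this probability is at most $\bar p=(1-t^2)^{d/2}e^{o(d)}$.

To bound $p$ from below, let $\omega$ be the direction of $\xi^j$. Write the direction of $\nu^q$ as $t'\omega+\sqrt{1-t'^2}\,z$ with $z\perp\omega$. The radial conditions have probability $e^{o(d)}$. Given them, for large $d$ it suffices that

$$-d^{-1/2}\le\omega_1\le0,\qquad t\le t'\le t+1/d,\qquad z_1\ge\eta':=\frac{2\eta}{\sqrt{P(1-t^2)}}.$$

Thus $p\ge[(1-t^2)(1-\eta'^2)]^{d/2}e^{o(d)}$. If $\eta$ is small, the number $Y$ of deceptive pairs satisfies

$$\frac{\operatorname{Var}Y}{(\mathbf EY)^2}\le\frac1{NN_qp}+\Big(\frac1N+\frac1{N_q}\Big)\frac{\bar p}{p}\to0.$$

Given $(\xi^j,\nu^q)$, the sum $\sum_{i\ne j}m_{\nu^q}(\xi^i)$ has mean at most $N$, so it exceeds $dN$ with probability at most $1/d$. The expected number of deceptive pairs for which this happens is therefore at most $\mathbf EY/d$. By the inequalities of Chebyshev and Markov, with probability tending to one there is a deceptive pair for which it does not happen.

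For that pair, (5) gives $m_{\nu^q}(\xi^j)\ge e^{dI(t)+o(d)}$, which is exponentially larger than $dN$. The safe particle $\xi^j$ receives weight $1-o(1)$, so $\nu^q$ is admitted. The last assertion is the Gaussian tail bound. ∎

## V. Examples

**Example 1.** For $P=1$, evaluating (3) gives the following thresholds.

| $t$ | $0.707$ | $0.8$ | $0.9$ | $0.99$ | $1$ |
|---|---|---|---|---|---|
| Action exponent $Q$ | $0$ | $0.033$ | $0.211$ | $1.212$ | $\infty$ |
| Particle exponent $R^\star(Q)$ | $0.347$ | $0.478$ | $0.619$ | $0.747$ | $0.761$ |

On the exponential scale, passing from one action to $N_q=e^{0.033d}$ actions multiplies the required number of particles by about $N_q^4$. The relative effect is greater when control is weak. For $P=0.01$, we have $C\approx0.0050$ but $R^\star(\infty)\approx0.0955$.

**Example 2.** When the mean follows the state, a particle can aim at itself. Consider the uncontrolled system $x_{k+1}=\Pi x_k+w_k$, where $\Pi$ is the projection onto $\mathbb U$. Use the grid of Proposition 1 without clipping, with $C<R<R^\star(\infty)$. Take $T=2$ and $|x_0|^2=Pd$. Let the stage costs be zero and the terminal cost be

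$$h(y)=\mathbf 1\{\langle y,x_0\rangle\ge(1+t_0)Pd/2\}.$$

We claim that $V_0(x_0)\to0$, whereas $\tilde V_0(x_0)\to1$ in probability.

The first limit holds because $\langle x_2,x_0\rangle/d\to t_0P$ in probability. For the second, let $F=\{y:h(y)=1,\ \big||y|-r_0\big|\le d^{1/4}\}$. Then

$$\tilde V_0(x_0)\ge\sum_jc^j(x_0)\,\mathbf 1_F(\xi^j)\,c^j(\Pi\xi^j).$$

The proof of Proposition 1, with the single action $x_0$, shows that $\sum_jc^j(x_0)\mathbf 1_F(\xi^j)\to1$ and $N^{-1}\sum_jm_{x_0}(\xi^j)\to1$ in probability. Let $D_j$ be the event that $\sum_{i\ne j}m_{\Pi\xi^j}(\xi^i)>dN$. Since $\Pr(D_j\mid\xi^j)\le1/d$,

$$\mathbf E\,\frac1N\sum_jm_{x_0}(\xi^j)\mathbf 1_{D_j}\le\frac1d,$$

so these indices carry vanishing weight. For every other index with $\xi^j\in F$, (5) gives $m_{\Pi\xi^j}(\xi^j)=e^{dI(1)+o(d)}$. Hence $c^j(\Pi\xi^j)=1-o(1)$ uniformly, which proves the claim. For $\mathcal X^\star$, the exponent $R^\star(\infty)$ in Remark 2 therefore cannot be lowered, even with a single action.

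## VI. Conclusion

In high dimension, the two samples in Monte Carlo grid DP cannot be refined independently. For the system (2), the curve (3) gives the exact particle exponent for each action exponent. No choice of nodes or node weights improves on it, while clipping the weights reduces the exponent to $C$ for every action set.

The lower bound concerns grids chosen independently of the action sample, as they are when actions are drawn online. We have not treated grids adapted to that sample, the critical case $R=R^\star(Q)$, or non-Gaussian noise.
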